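\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\pow}[1]{{\sf pow}\,#1}
\newcommand{\pc}[1]{{\sf pc}\,#1}
\newcommand{\uce}[1]{{\sf uce}\,#1}
\newcommand{\bin}[1]{{\sf bin}(#1)}

\title{Quantifying Poonen's Theorem:\\ Weights and Witnesses for FC-families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Frankl's conjecture says that every finite union-closed family with
  a nonempty member has a point lying in at least half of its sets. A
  family is an FC-family if one of its own points has this property in
  each union-closed family that contains it. By Poonen's theorem, this
  can always be certified by integer weights on the points. We ask how
  large these weights have to be, and show that on $n$ points the
  worst case is $2^{n^2+O(n\log n)}$. Weights up to $2^{(n-1)^2}$
  always suffice, and for large $n$ there are FC-families whose
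  weights are unique up to scaling and need $n^2-O(n\log n)$ bits. We
  also solve the dual problem. If a family on $n$ points is not an
  FC-family, then some union-closed family on at most $(n+1)^2$ points
  shows this, and in the worst case $n^2-O(n\log n)$ points are
  necessary. Both lower bounds come from explicit non-uniform families
  with at most $n^3$ members.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Many computer-assisted proofs in combinatorics have two stages. A
search finds coefficients that satisfy a large system of linear
inequalities, and a trusted program then checks them in exact
arithmetic. It is natural to ask how long such coefficients have to
be. Cramer's rule usually gives an upper bound, but a matching lower
bound needs instances that are almost degenerate. The best known
example concerns threshold functions of $n$ variables, for which the
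necessary integer weights have $(\frac12+o(1))\,n\log n$ bits in the
worst case (H{\aa}stad \cite{hastad}, Alon and V\~u \cite{alon-vu}).

In this work we study the same question for the weights used in
attacks on Frankl's conjecture. The conjecture asserts that a finite
family closed under unions, and having a nonempty member, has a point
that is \emph{abundant}, i.e., contained in at least half of its sets.
A family $F_c$ is an \emph{FC-family} if every union-closed
$F\supseteq F_c$ has an abundant point in $\bigcup F_c$. Poonen
\cite{poonen} proved that this holds exactly when there are weights on
$\bigcup F_c$ that satisfy a certain finite system of inequalities. We
call such weights a \emph{certificate}. If there is none, then there
is a \emph{witness}: a union-closed $F\supseteq F_c$ in which no point
of $\bigcup F_c$ is abundant.

Mari\'c, \v Zivkovi\'c and Vu\v ckovi\'c \cite{mzv} built a formally
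verified checker for certificates. It accepts only integer weights,
and the authors point out that running it with machine integers would
raise the issue of overflow. No weight in their table exceeds $6$. We
show that in general the weights need about $n^2$ bits, where
$n=|\bigcup F_c|$, and that a witness may need about $n^2$ points.

\paragraph{Related work.}
The name FC-family is due to Vaughan \cite{vaughan}. Morris
\cite{morris} classified FC-families on five points, one of his
certificates being $(24,22,19,19,4)$. The classification on six points
was obtained by Mari\'c, Vu\v ckovi\'c and \v Zivkovi\'c \cite{mvz},
who also formalized the construction of witnesses from integer
solutions of the dual system. Pulaj \cite{pulaj} stated the search for
a certificate of least total weight as an integer program, and gave a
cutting-plane method that has been applied to families with up to ten
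points (see also Pulaj and Wood \cite{pulaj-wood}). In these papers
certificates are computed for particular families. We know of no
earlier estimate of the worst-case growth of certificates or of
witnesses.

Morris located weights by means of $n$ special inequalities of
Poonen's system, one for each point. They are not sufficient in
general \cite{pulaj}, but they are the ones that force the weights in
our examples. To verify the remaining inequalities we count edges of
the Boolean cube. Arguments of this type were applied to union-closed
families by Reimer \cite{reimer}, by Balla, Bollob\'as and Eccles
\cite{bbe}, and by Karpas \cite{karpas}.

\smallskip

Our main contribution is the construction of two families that lie on
opposite sides of the FC property and almost coincide. The first has a
unique certificate up to scaling, and two of its weights have a ratio
different from $1$ but within $2^{-n^2+O(n\log n)}$ of it. The second
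is not an FC-family, although it guarantees a point of frequency at
least $\frac12-2^{-n^2+O(n\log n)}$. The matching upper bounds follow
from standard linear programming estimates and an economical version
of Poonen's construction of witnesses.

\paragraph{Background and notation.}
Sets and families are finite, and logarithms are binary. The family of
all subsets of $A$ is $\pow{A}$. We write $A+p$ for $A\cup\{p\}$ and
$A-p$ for $A-\{p\}$. For a function $w$ we put $w(A)=\sum_{p\in
A}w(p)$. If $E$ and $E'$ are families on disjoint sets, then $E\times
E'=\{A\cup A' : A\in E,\ A'\in E'\}$. A \emph{down-set} is a family
closed under taking subsets. Our terminology mostly follows
\cite{mzv}, except that the abundant point in the definition of an
FC-family is required to lie in $\bigcup F_c$, as in
\cite{mvz,morris,pulaj,vaughan}. Basic facts on polyhedra can be found
in \cite{schrijver}. No proof relies on a computer.

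\paragraph{Outline.}
Section \ref{sec:certificates} defines certificates and witnesses and
proves the upper bounds. Section \ref{sec:checking} prepares the tools
for checking a certificate and for proving that it is unique. The two
families are constructed in Section \ref{sec:construction}, and the
main results are derived in Section \ref{sec:bounds}. Section
\ref{sec:conclusions} contains conclusions and open questions.

\section{Certificates and Witnesses}
\label{sec:certificates}

\subsection{Weight Functions and Shares}
Throughout, $F_c$ is a family with \emph{domain} $S=\bigcup F_c$, and
$n=|S|\ge1$.

\begin{definition}
  The \emph{surplus} of a point $p$ in a family $F$ is
  $v_p(F)=2\,|\{A\in F : p\in A\}|-|F|$, and $v(F)$ is the vector
  $(v_p(F))_{p\in S}$. A \emph{witness} for $F_c$ is a union-closed
  family $F\supseteq F_c$ such that $v_p(F)<0$ for all $p\in S$. The
  family $F_c$ is an \emph{FC-family} if it has no witness.
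\end{definition}

\begin{definition}
  A \emph{union-closed extension} of $F_c$ is a union-closed family
  $B\subseteq\pow{S}$ such that $X\cup A\in B$ whenever $X\in B$ and
  $A\in F_c$. The set of all of them is $\uce{F_c}$.

  A \emph{weight function} is a nonzero function
  $w:S\to\mathbb{R}_{\ge0}$. The \emph{share} of a family $F$ is
  $\bar w(F)=\sum_{p\in S}w(p)\,v_p(F)$. A \emph{certificate} for
  $F_c$ is a weight function such that $\bar w(B)\ge0$ for all
  $B\in\uce{F_c}$.
\end{definition}

The next statement is immediate from the definitions. It is the
hypercube decomposition used in \cite{mzv,poonen}.

\begin{proposition}
  \label{prop:hypercubes}
  Let $F\supseteq F_c$ be union-closed. For $T\subseteq\bigcup F-S$
  let $F_T=\{A\cap S : A\in F,\ A-S=T\}$. Then $F_T\in\uce{F_c}$,
  $|F|=\sum_T|F_T|$ and $v(F)=\sum_Tv(F_T)$. In particular, a family
  that has a certificate is an FC-family.
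\end{proposition}

\subsection{Upper Bounds}
Together with Proposition \ref{prop:hypercubes}, the following theorem
is a quantitative form of Poonen's theorem.

\begin{theorem}
  \label{thm:upper}
  If $F_c$ has a certificate, then it has an integer certificate with
  all values at most $2^{(n-1)^2}$. Otherwise, it has a witness $F$
  with $|\bigcup F|\le(n+1)^2$.
\end{theorem}
\begin{proof}
  For $X\subseteq S$ let $\chi_p(X)$ be $1$ if $p\in X$ and $-1$
  otherwise. For $B\subseteq\pow{S}$ we have
  $v_p(B)=\sum_X(1_B(X)-\frac12)\chi_p(X)$. The functions $\chi_p$ are
  orthogonal and have squared norm $2^n$. Hence, by Bessel's
  inequality, the Euclidean norm of $v(B)$ is at most $2^{n-1}$.

  Assume that a certificate exists. Certificates and the zero function
  form a pointed polyhedral cone. An extreme ray of it is determined
  by $n-1$ independent tight constraints, whose normals are unit
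  vectors or vectors $v(B)$. Up to sign, the ray is spanned by the
  vector of signed maximal minors of these normals. By Hadamard's
  inequality, the minors are at most $(2^{n-1})^{n-1}$ in absolute
  value.

  Assume that no certificate exists. By linear programming duality,
  the polyhedron of all $(\lambda_B)_{B\in\uce{F_c}}\ge0$ with
  $\sum_B\lambda_Bv_p(B)\le-1$ for every $p\in S$ is nonempty. A
  vertex of it has $r\le n$ nonzero coordinates, belonging to some
  $B_1,\dots,B_r$, and they solve a nonsingular $r\times r$ subsystem.
  Multiply them by $2^n$ and by the absolute value of its determinant.
  By Cramer's rule and Hadamard's inequality, we obtain positive
  integers $N_1,\dots,N_r$ such that
  \[
    N_t\le2^n\sqrt n\,2^{(n-1)^2}\le2^{n^2},\qquad
    \sum_tN_t\,v_p(B_t)\le-2^n\quad(p\in S).
  \]
  Take disjoint sets of new points $V$ and $X=\{x_0,\dots,x_r\}$, with
  $|V|=n^2$. Let $E_t$ consist of $N_t$ largest subsets of $V$, with
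  ties broken arbitrarily, so that $E_t$ is closed under supersets.
  Let $F$ consist of
  \begin{itemize}
  \item all unions of one or more members of $F_c$;
  \item the sets $A\cup T\cup(X-x_t)$, where $1\le t\le r$, $A\in B_t$
    and $T\in E_t$;
  \item the sets $A\cup T\cup X$, where $A\subseteq S$ and $T\subseteq V$.
  \end{itemize}
  This family is union-closed and has at most $n+n^2+n+1$ points. The
  three kinds of sets contribute to $v_p(F)$ at most $2^{n-1}$, at
  most $-2^n$, and $0$, respectively. So $F$ is a witness. \qed
\end{proof}

\section{Checking Certificates}
\label{sec:checking}
Our families are too large for an enumeration of their extensions.
This auxiliary section gives the conditions that we check instead.

\subsection{Balanced Down-sets}

\begin{definition}
  Let $E\subseteq\pow{V}$ and $w:V\to\mathbb{R}_{\ge0}$. Put
  \[
    \partial_jE=|\{Y\in E : Y+j\notin E\}|,\qquad
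    \partial_wE=\sum_{j\in V}w(j)\,\partial_jE .
  \]
  The \emph{ratio} of a nonempty $E$ is $r_w(E)=\partial_wE/|E|$. A
  down-set $E$ \emph{depends on} $j$ if $\partial_jE>0$. A nonempty
  down-set $D$ is \emph{balanced} for $w$ if $r_w(E)\ge r_w(D)$ for
  all nonempty down-sets $E\subseteq D$. The \emph{punctured cube} on
  a nonempty set $J$ is the down-set $\pc{J}=\pow{J}-\{J\}$ of
  $\pow{J}$.
\end{definition}

For a down-set $E\subseteq\pow{V}$ we have $\partial_jE=-v_j(E)$, and
therefore
\begin{equation}
  \label{eq:boundary}
  \partial_wE=-\sum_{Y\in E}\bigl(w(Y)-w(V-Y)\bigr).
\end{equation}

\begin{proposition}
  \label{prop:balanced}\hfill
  \begin{enumerate}
  \item $r_w(D\times D')=r_w(D)+r_w(D')$. If $D$ and $D'$ are
    balanced, so is $D\times D'$. The down-set $\pow{V}$ is balanced
    and has ratio $0$.
  \item If a down-set $E\subseteq\pow{V}$ depends exactly on the
    points of $J\ne\emptyset$, then $\partial_wE\ge2^{|V-J|}w(J)$ and
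    $r_w(E)\ge r_w(\pc{J})=w(J)/(2^{|J|}-1)$.
  \item $\pc{J}$ is balanced if $r_w(\pc{J'})\ge r_w(\pc{J})$ for all
    nonempty $J'\subseteq J$. This holds when $w$ is constant on $J$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  For 1, sum over the slices in the directions of the two factors. In
  2 we have $E=E'\times\pow{(V-J)}$, where $E'\subseteq\pc{J}$ and
  $\partial_jE'\ge1$ for all $j\in J$. Part 3 follows from 2, since
  $t/(2^t-1)$ is decreasing. \qed
\end{proof}

\begin{lemma}
  \label{lemma:directed}
  If $D$ is balanced, then $\partial_wE\ge r_w(D)\,|E|$ for every
  $E\subseteq D$, whether it is a down-set or not.
\end{lemma}
\begin{proof}
  Fix a point $j$. Let $E'=E\cup\{Y-j : Y\in E\}$ and $E''=\{Y\in E :
  Y-j\in E\}$. Both are contained in $D$ and closed under deleting
  $j$. If $E$ is closed under deleting some other point, so are they.

  Write $E$ as the pair $(E_0,E_1)$ of its slices without and with
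  $j$. Then $E'=(E_0\cup E_1,E_1)$ and $E''=(E_0,E_0\cap E_1)$. Hence
  $|E'|+|E''|=2|E|$, and $\partial_j$ equals $|E_0-E_1|$ for all three
  families. For $l\ne j$, the function $\partial_l$ counts the edges
  of a directed cut, so it is submodular. This gives
  $\partial_lE'+\partial_lE''\le2\,\partial_lE$. Thus $E$ can be
  replaced by $E'$ or $E''$ without increasing
  $\partial_wE-r_w(D)|E|$. After doing so for every $j$ we reach a
  down-set, for which this quantity is nonnegative. \qed
\end{proof}

\subsection{A Necessary Condition}
From now on, $F_c$ has no one-element member.

\begin{definition}
  The \emph{down-set of a point} $p\in S$ is
  \[
    D_p=\{Y\subseteq S-p : \mbox{there is no } A\in F_c
    \mbox{ with } p\in A\subseteq Y+p\}.
  \]
  The \emph{dependency graph} of $F_c$ has an arc from $p$ to $j$ if
  $D_p$ depends on $j$.
\end{definition}

The family $\pow{S}-\{Y+p : Y\in D_p\}$ is a union-closed extension of
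$F_c$. Since $\pow{S}$ has share $0$, it follows from
(\ref{eq:boundary}) that this extension has share
$\partial_wD_p-w(p)|D_p|$. So every certificate satisfies
\begin{equation}
  \label{eq:morris}
  w(p)\le r_w(D_p)\qquad(p\in S).
\end{equation}
These are the inequalities used by Morris \cite{morris}. We combine
them with the usual uniqueness argument of Perron--Frobenius theory.

\begin{lemma}
  \label{lemma:rigid}
  Let the dependency graph be strongly connected, and let $c$ be a
  positive weight function with $c(p)\ge r_c(D_p)$ for all $p$. Then
  every certificate is a multiple of $c$. If one of these inequalities
  is strict, there is no certificate.
\end{lemma}
\begin{proof}
  Let $w$ be a certificate and $\lambda=\max_pw(p)/c(p)>0$. If the
  maximum is attained at $p$, then
  $\lambda c(p)=w(p)\le r_w(D_p)\le\lambda r_c(D_p)\le\lambda c(p)$.
  So $c(p)=r_c(D_p)$, and the maximum is also attained at every point
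  on which $D_p$ depends. By strong connectivity, it is attained
  everywhere. \qed
\end{proof}

\begin{example}
  The family $\{\{0,1,2\},\{0,1,3\},\{0,1,4\}\}$ has the certificate
  $c=(3,3,2,2,2)$ \cite{mzv,morris}. Here
  $D_2=\pc{\{0,1\}}\times\pow{\{3,4\}}$ has ratio $6/3=c(2)$, and
  $D_0=\pow{\{2,3,4\}}\cup\{\{1\}\}$ has ratio $27/9=c(0)$. By
  symmetry and Lemma \ref{lemma:rigid}, this certificate is unique up
  to scaling.
\end{example}

\subsection{A Sufficient Condition}
We show that (\ref{eq:morris}) suffices when all $D_p$ are balanced.
The proof replaces a union-closed family by an increasing function on
the cube.

\begin{definition}
  Let $B\subseteq\pow{\{1,\dots,n\}}$ be union-closed. A set
  $Y\subseteq\{1,\dots,n\}$ is \emph{live} if it contains a member of
  $B$. In that case $Y^\circ$ is the largest member of $B$ contained
  in $Y$, and
  \[
    \Gamma(Y)=\{i : \mbox{some } X\in B \mbox{ has } i\in X\subseteq
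    Y+i \mbox{ and } \{l\in X : l>i\}\subseteq Y^\circ\}.
  \]
  Put $\mu(Y)=2^{|\Gamma(Y)|}$ if $Y$ is live, and $\mu(Y)=0$
  otherwise.
\end{definition}

Note that $\Gamma$ and $\mu$ are increasing, and that $\Gamma(Y)\cap
Y=Y^\circ$.

\begin{lemma}
  \label{lemma:count}
  $\sum_Y\mu(Y)=2^n|B|$.
\end{lemma}
\begin{proof}
  We use induction, the case $n=0$ being trivial. Let $B_0=\{X\in B :
  n\notin X\}$ and $B_1=\{X-n : n\in X\in B\}$. Both are union-closed.
  Denote their functions by $\Gamma_0,\mu_0$ and $\Gamma_1,\mu_1$. It
  suffices to show that $\mu(Y)+\mu(Y+n)=2\mu_0(Y)+2\mu_1(Y)$ whenever
  $n\notin Y$.

  Assume that $Y$ is live for $B_1$. Then $n\in(Y+n)^\circ$. In the
  definition of $\Gamma(Y+n)$ we may replace $X$ by
  $X\cup(Y+n)^\circ$, so $\Gamma(Y+n)=\Gamma_1(Y)+n$ and
  $\mu(Y+n)=2\mu_1(Y)$. If $Y$ is live for $B_0$, then
  $\Gamma(Y)=\Gamma_0(Y)+n$, and otherwise $\mu(Y)=\mu_0(Y)=0$. In
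  both cases $\mu(Y)=2\mu_0(Y)$.

  If $Y$ is live only for $B_0$, then $(Y+n)^\circ=Y^\circ$ and
  $\Gamma(Y+n)=\Gamma(Y)=\Gamma_0(Y)$, so the identity holds again. If
  $Y$ is live for neither family, all terms vanish. \qed
\end{proof}

\begin{lemma}
  \label{lemma:sufficient}
  Let $w$ be a weight function and $\delta\ge0$. Assume that every
  $D_p$ is balanced for $w$, and that $w(p)\le r_w(D_p)+\delta$ for
  all $p$. Then $\bar w(B)\ge-n\delta|B|$ for every $B\in\uce{F_c}$.
\end{lemma}
\begin{proof}
  Let $S=\{1,\dots,n\}$. Call a live set $Y$ with $i\notin Y$
  \emph{$i$-blocked} if $i\notin(Y+i)^\circ$. Such a set has
  $i\notin\Gamma(Y)$. It also belongs to $D_i$, because $A\in F_c$
  with $i\in A\subseteq Y+i$ would give $i\in Y^\circ\cup
  A\subseteq(Y+i)^\circ$. Consider the following sums of $\mu(Y)$:
  \begin{itemize}
  \item $t_i$, over all $i$-blocked $Y$;
  \item $t'_i$, over all live $Y$ with $i\notin Y\cup\Gamma(Y)$ that
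    are not $i$-blocked;
  \item $t_{ij}$ for $j\ne i$, over all $i$-blocked $Y$ for which
    $Y+j$ is not $i$-blocked.
  \end{itemize}
  Let also $I_j=\sum_{Y\not\ni j}(\mu(Y+j)-\mu(Y))$. We prove three
  relations between these numbers.

  \smallskip
  First, let $B_0$ consist of the members of $B$ that avoid $j$. Its
  function $\Gamma$, on the domain $S-j$, is $\Gamma(Y)-j$. So Lemma
  \ref{lemma:count} gives $2^n|B_0|=\sum_{Y\not\ni j}\mu(Y)+t_j+t'_j$.
  Since $v_j(B)=|B|-2|B_0|$, the same lemma applied to $B$ yields
  \begin{equation}
    \label{eq:surplus}
    2^nv_j(B)=I_j-2t_j-2t'_j.
  \end{equation}

  Second, for $s=1,2,\dots$ apply Lemma \ref{lemma:directed} to the
  family of $i$-blocked sets with $\mu(Y)\ge s$. Since $\mu$ is
  increasing, $Y+j$ leaves this family only if it is not $i$-blocked.
  Summing over $s$, we get
  \begin{equation}
    \label{eq:iso}
    \sum_{j\ne i}w(j)\,t_{ij}\ge r_w(D_i)\,t_i.
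  \end{equation}

  Third, we claim that for every $j$
  \begin{equation}
    \label{eq:charge}
    I_j\ge2t'_j+2\sum_{i\ne j}t_{ij}.
  \end{equation}
  For a live $Y$ with $j\notin Y$ let
  $\Lambda(Y)=\Gamma(Y+j)-\Gamma(Y)$. Give each pair $(Y,i)$ with
  $i\in\Lambda(Y)$ a credit, equal to $\mu(Y)$ if $i=\max\Lambda(Y)$
  and to $2\mu(Y)$ otherwise. We have
  $\mu(Y+j)-\mu(Y)=(2^{|\Lambda(Y)|}-1)\mu(Y)$, and $2^d-1\ge2d-1$ for
  integers $d\ge1$. So the total credit is at most $I_j$. We collect
  $2\mu(Y)$ for each set $Y$ counted on the right of
  (\ref{eq:charge}).

  Let $Y$ be counted in $t'_j$. Then $j\in(Y+j)^\circ$ and
  $j\in\Lambda(Y)$. Since $j\notin\Gamma(Y)$, the set $(Y+j)^\circ$
  has a point $l>j$ outside $Y^\circ$. As $l\in Y$, we get
  $l\in\Lambda(Y)$. So the pair $(Y,j)$ has credit $2\mu(Y)$.

  Let $Y$ be counted in $t_{ij}$, and put $X=(Y+i+j)^\circ$. Then
  $i\in X$ and $i\in\Lambda(Y+i)$. The pair $(Y+i,i)$ has credit at
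  least $\mu(Y)$. It has credit at least $2\mu(Y)$, unless
  $i=\max\Lambda(Y+i)$ and $\Gamma(Y+i)=\Gamma(Y)$. In that
  exceptional case, every $l\in X$ with $l>i$ lies in
  $\Gamma(Y+i)=\Gamma(Y)$, and hence in
  $\Gamma(Y+j)\cap(Y+j)=(Y+j)^\circ$. Thus $X$ shows that
  $i\in\Gamma(Y+j)$. So $i\in\Lambda(Y)$, and the pair $(Y,i)$
  provides the missing $\mu(Y)$. No pair has been used twice, which
  proves (\ref{eq:charge}).

  \smallskip
  From (\ref{eq:surplus}), (\ref{eq:charge}) and (\ref{eq:iso}) it
  follows that
  \[
    2^n\bar w(B)\ge2\sum_i\Bigl(\sum_{j\ne i}w(j)\,t_{ij}-w(i)\,t_i\Bigr)
    \ge-2\delta\sum_it_i .
  \]
  Finally, $t_i\le2^{n-1}|B|$, by Lemma \ref{lemma:count} and because
  $\mu$ is increasing. \qed
\end{proof}

\section{The Families $F_m^+$ and $F_m^-$}
\label{sec:construction}
We first describe the idea. Almost all points belong to a set
$M=\{1,\dots,m\}$, and the point $i$ has weight $1+d_i$. Its down-set
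has more than $2^m$ members, one of which singles out the point $i-1$.
Equality in (\ref{eq:morris}) then makes $|d_i|$ smaller than
$|d_{i-1}|$ by a factor of more than $2^m$, and after about $m$ steps
the deviation is below $2^{-m^2}$. The remaining $O(\log m)$ points
make the inequalities (\ref{eq:morris}) tight and the dependency graph
strongly connected.

Throughout this section $m$ is a sufficiently large even number, and
$o(1)$ refers to $m\to\infty$. The two families differ only in one
value of a map $\pi:M\to M$. Let
\[
  \pi(1)=2,\quad\pi(2)=1,\quad\pi(i)=i-1\ \ (4\le i\le m),\quad
  \pi(3)=\begin{cases}m&\mbox{for }F_m^+,\\2&\mbox{for }F_m^-.\end{cases}
\]
In both cases $i$ and $\pi(i)$ have different parity.

\subsection{The Core}
Choose $k$ with $4m\le2^k<8m$. Take a set $C$ of $k-1$ new points and
three further points $g,z_0,z_1$. Let $K=C+g$ and $Z=\{z_0,z_1\}$, and
write $z_i$ for $z_{i\bmod2}$. The points of $K\cup Z\cup M$ are the
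\emph{core points}.

\begin{definition}
  \label{def:core}
  The \emph{core sets} are:
  \begin{enumerate}
  \item $C$, $K$, $C+z_0$ and $C+z_1$;
  \item $K\cup\{i,z_i\}$, for $i\in M$;
  \item $K\cup T$, for every 3-element set $T\subseteq M\cup Z$ that
    is not of the form $\{i,\pi(i),z_{\pi(i)}\}$;
  \item $C\cup M\cup Z$.
  \end{enumerate}
\end{definition}

For $i\in M$ let $P_i=(M\cup Z)-i$. Let $\Delta_i$ consist of the
empty set, the $m$ one-element subsets of $P_i-z_i$, and the pair
$\{\pi(i),z_{\pi(i)}\}$. Define a down-set on $K\cup P_i$ by
\[
  H_i=\bigl((\pc{K}\times\pow{P_i})-\{C\cup P_i\}\bigr)\ \cup\
  \{K\cup T : T\in\Delta_i\}.
\]
It has $b=(2^k-1)2^{m+1}+m+1$ members. For the other core points, let
$H_p=\pc{(C-p)}$ if $p\in C$, and $H_p=\pc{C}$ if $p\in Z+g$.

\begin{proposition}
  \label{prop:core}
  Let $p$ be a core point and $p\notin Y$. Then $Y+p$ contains no core
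  set through $p$ iff the trace of $Y$ on the ground set of $H_p$
  belongs to $H_p$.
\end{proposition}
\begin{proof}
  If $p\notin M$, the least core set through $p$ is $C+p$. Let $p=i\in
  M$. If $K\not\subseteq Y$, only the set of type 4 matters. If
  $K\subseteq Y$, then types 2 and 3 forbid exactly the point $z_i$
  and the pairs in $P_i$ other than $\{\pi(i),z_{\pi(i)}\}$. Here we
  use that an omitted triple $\{j,\pi(j),z_{\pi(j)}\}$ with $\pi(j)=i$
  contains $z_i$, and that $z_{\pi(i)}\ne z_i$. \qed
\end{proof}

\paragraph{Weights.}
Let the positive rational numbers $y$, $h$ and $\alpha$ be defined by
\begin{equation}
  \label{eq:y}
  h=\frac{ky}{2^k-1},\qquad\alpha=h+ky=2^kh,\qquad
  (m+1)\alpha+2y=(m+1)^2-2 .
\end{equation}
Then $ky<\alpha<m+1$, so $y=o(m)$. It follows that $\alpha=m+1-o(1)$,
that $\frac18<h<\frac13$, and that $y\to\infty$.

Put $\eta=m^{-2}$, $e_3=\eta$, $e_4=-\eta$, and $e_i=0$ for the other
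$i\in M$. Let $q=b+m+1$, and let $d_1,\dots,d_m$ be the unique
solution of the diagonally dominant system
\begin{equation}
  \label{eq:chain}
  q\,d_i+2\,d_{\pi(i)}=b\,e_i\qquad(i\in M).
\end{equation}
Write $\tau=\sum_id_i$. The weights of the core points are
\[
  c(p)=y\ \ (p\in K),\qquad c(z_0)=c(z_1)=1,\qquad c(i)=1+d_i\ \ (i\in M).
\]

\begin{lemma}
  \label{lemma:chain}
  We have $|d_i|\le\eta$ for all $i$, $d_1=d_2=0$, and
  $-2^{-m^2}\le d_m<0$. Moreover, $\tau=0$ for $F_m^+$, and
  $-2^{-m^2}\le\tau<0$ for $F_m^-$.
\end{lemma}
\begin{proof}
  By (\ref{eq:chain}), $(q-2)\max_i|d_i|\le b\eta$, so $|d_i|\le\eta$.
  The first two equations give $d_1=d_2=0$. Next,
  $qd_4=-b\eta-2d_3<0$ and $d_m=(-2/q)^{m-4}d_4$. The claim on $d_m$
  follows, since $m$ is even, $q/2\ge2^{m+5}$ and $(m+5)(m-4)\ge m^2$.
  The sum of all equations is $(q+2)\tau=0$ for $F_m^+$, where $\pi$
  is a permutation, and $(q+2)\tau=2d_m$ for $F_m^-$. \qed
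\end{proof}

\begin{lemma}
  \label{lemma:H}
  For every $i\in M$, the down-set $H_i$ is balanced for $c$, and
  \[
    r_c(H_i)=h+d_i-e_i+(m+1)\tau/b .
  \]
\end{lemma}
\begin{proof}
  Let $u=c(P_i)=m+1+\tau-d_i$. For a down-set $E$ on $K\cup P_i$ put
  $\varphi(E)=\partial_cE-h|E|$. By (\ref{eq:boundary}), $\varphi(E)$
  is a sum of contributions of the members of $E$. The set $C\cup P_i$
  contributes $-G$, and a set $K\cup T$ contributes $-\gamma(T)$,
  where
  \[
    G=\alpha-2y+u,\qquad\gamma(T)=\alpha-u+2c(T).
  \]
  Note that $\gamma(T)=2|T|+o(1)$ for $T\in\Delta_i$. We have
  $\varphi(\pc{K}\times\pow{P_i})=0$ and
  $\sum_{T\in\Delta_i}c(T)=u+c(\pi(i))$. Hence, by (\ref{eq:y}),
  \begin{align*}
    \varphi(H_i)=G-\gamma(\Delta_i)
    &=(m+1)(u-\alpha)-2y-2c(\pi(i))\\
    &=(m+1)(\tau-d_i)-2d_{\pi(i)} .
  \end{align*}
  This is $o(1)$ by Lemma \ref{lemma:chain}. By (\ref{eq:chain}) it
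  equals $b(d_i-e_i)+(m+1)\tau$, which gives the formula for the
  ratio.

  \smallskip
  We show that $\varphi(E)\ge1$ for every nonempty down-set
  $E\subsetneq H_i$. Then $\varphi(E)/|E|\ge1/b\ge\varphi(H_i)/b$, so
  $H_i$ is balanced. Let $\Delta'=\{T : K\cup T\in E\}\subseteq\Delta_i$,
  and let $E_0$ consist of the members of $E$ that do not contain $K$.
  Then $\varphi(E)=\varphi(E_0)-\gamma(\Delta')$. Consider the slices
  \[
    E_T=\{X\subsetneq K : X\cup T\in E_0\},\qquad
    E^X=\{T\subseteq P_i : X\cup T\in E_0\}.
  \]
  For a down-set $E'\subseteq\pc{K}$ let
  $\sigma(E')=\partial_cE'-h|E'|$, with the boundary taken in
  $\pow{K}$. Then
  \begin{equation}
    \label{eq:slices}
    \varphi(E_0)=\sum_{T\subseteq P_i}\sigma(E_T)+
    \sum_{X\subsetneq K}\partial_cE^X .
  \end{equation}
  All terms are nonnegative, since $\pc{K}$ is balanced with ratio
  $h$. Call $X$ \emph{partial} if $E^X$ is neither empty nor
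  $\pow{P_i}$. For such $X$, Proposition \ref{prop:balanced}(2) gives
  $\partial_cE^X\ge u$. Indeed, this is immediate if $E^X$ depends on
  all points of $P_i$. If it depends on $t$ points, $1\le t\le m$,
  then $\partial_cE^X\ge2^{m+1-t}\,t(1-\eta)\ge2m(1-\eta)\ge u$.

  \smallskip
  First assume that $\Delta'$ has no members, so $E=E_0$. If some $X$
  is partial, then $\varphi(E)\ge u$. Otherwise,
  $E=E'\times\pow{P_i}$ for a nonempty down-set
  $E'\subseteq\pc{K}-\{C\}$. If $E'$ depends on all points of $K$,
  then $\sigma(E')\ge ky-h(2^k-2)=h$. If not, then
  $r_c(E')\ge(k-1)y/(2^{k-1}-1)\ge3h/2$, so $\sigma(E')\ge h/2$. In
  both cases $\varphi(E)=2^{m+1}\sigma(E')\ge1$.

  \smallskip
  Now assume that $\emptyset\in\Delta'$. Then all slices $E^X$ are
  nonempty, and $C$ is partial. Each $T\in\Delta_i-\Delta'$ has
  $\gamma(T)\ge2-o(1)$, so $\gamma(\Delta')\le\gamma(\Delta_i)=G+o(1)$.
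  If there is a second partial set, then
  \[
    \varphi(E)\ge2u-G-o(1)=2y-o(1)\ge1 .
  \]
  Otherwise, $E_0$ is obtained from $\pc{K}\times\pow{P_i}$ by
  removing $s\ge1$ sets of the form $C\cup T$. For each of them
  $\sigma(E_T)=\sigma(\pc{K}-\{C\})=\alpha-2y$. By (\ref{eq:slices}),
  $\varphi(E_0)\ge s(\alpha-2y)+u$, and so
  \[
    \varphi(E)\ge\varphi(H_i)+(s-1)(\alpha-2y)+\gamma(\Delta_i-\Delta').
  \]
  Since $E\ne H_i$, either $s\ge2$ or $\Delta'\ne\Delta_i$. Therefore
  $\varphi(E)\ge2-o(1)\ge1$. \qed
\end{proof}

\subsection{The Ladder}
The ratio of $H_p$ accounts for only a part of the weight $c(p)$. We
shall add to it the amount
\[
  \rho(p)=c(p)-r_c(H_p)\ \ (p\in K\cup Z),\qquad
  \rho(i)=1-h+e_i\ \ (i\in M).
\]
The mechanism is as follows. If $J$ is a union of members of a family,
then adding the member $J+p$ changes only the down-set of $p$. If that
down-set did not depend on the points of $J$, it acquires the factor
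$\pc{J}$, and its ratio grows by $r_c(\pc{J})$.

Let $J^*$ be the core set $K\cup\{1,z_1\}$, and let
$f=r_c(\pc{J^*})=(ky+2)/(2^{k+2}-1)$. Since $r_c(H_p)$ equals
$(k-2)y/(2^{k-2}-1)$ for $p\in C$ and $(k-1)y/(2^{k-1}-1)<1$ for $p\in
Z+g$, all $\rho(p)$ are positive. The values of $\rho$ and the number
$f$ form a set of at most seven rational numbers, whose numerators and
denominators are bounded by a fixed power of $m$. Let $\omega$ be the
largest rational number of which all of them are integer multiples.
Let $L\ge2$ be the least integer such that all of them are smaller
than $2^{L-1}\omega$. Then $L=O(\log m)$.

Take pairwise disjoint triples of new points $R_{l,s}$, for $0\le l\le
L$ and $s\in\mathbb{Z}_7$. They form the \emph{ladder}, and $l$ is the
\emph{level} of $R_{l,s}$. For $p\in R_{l,s}$ put
\[
  c(p)=21\cdot2^{l-1}\omega,\qquad H_p=\pc{(R_{l,s}-p)} .
\]
If $J$ is the union of two different triples, of levels $l$ and $l'$,
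then
\begin{equation}
  \label{eq:pair}
  r_c(\pc{J})=c(J)/63=(2^{l-1}+2^{l'-1})\,\omega .
\end{equation}
For a multiple $x$ of $\omega$ with $0<x<2^{L-1}\omega$, let $\bin{x}$
consist of the sets $R_{l,0}\cup R_{l,1}$ for which $2^l$ occurs in
the binary expansion of $x/\omega$. Their levels are at most $L-2$,
and the ratios of their punctured cubes add up to $x$.

\begin{definition}
  \label{def:families}
  The \emph{suppliers} of a point $p$ are the following sets:
  \begin{itemize}
  \item if $p$ is a core point, the members of $\bin{\rho(p)}$;
  \item if $p\in R_{l,s}$ and $l<L$, the sets $R_{l,s+1}\cup
    R_{l+1,0}$ and $R_{l+1,1}\cup R_{l+1,2}$;
  \item if $p\in R_{L,s}$, the sets $R_{L,s+t}\cup R_{L,s+t+1}$ for
    $t=1,3,5$, the set $J^*$, and the members of
    $\bin{2^{L-1}\omega-f}$.
  \end{itemize}
  The family $F_m^{\pm}$ consists of the core sets, the triples
  $R_{l,s}$, and the sets $J+p$, where $p$ is any point and $J$ is a
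  supplier of $p$.
\end{definition}

Both families have the same domain $S$, with
$n=m+k+2+21(L+1)=m+O(\log m)$ points. Each has at most
$\binom{m+2}{3}+O(m\log m)\le n^3$ members.

\begin{lemma}
  \label{lemma:tight}
  In $F_m^\pm$ every $D_p$ is balanced for $c$. Moreover,
  $r_c(D_p)=c(p)$ for $p\notin M$, and $r_c(D_i)=c(i)+(m+1)\tau/b$ for
  $i\in M$.
\end{lemma}
\begin{proof}
  Each supplier is a core set or a union of ladder triples. So a
  member $J+p'$ with $p\in J$ contains a core set or a ladder triple
  through $p$, and does not affect $D_p$. The suppliers of $p$ are
  disjoint from each other, from $p$, and from the ground set of
  $H_p$. With Proposition \ref{prop:core} this gives
  \begin{equation}
    \label{eq:product}
    D_p=H_p\times\prod_J\pc{J}\times\pow{V_p},
  \end{equation}
  where $J$ runs over the suppliers of $p$, and $V_p$ is the rest of
  $S-p$.

  We check that all factors are balanced. For $H_i$ with $i\in M$ this
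  is Lemma \ref{lemma:H}. For punctured cubes we use Proposition
  \ref{prop:balanced}(3), and only two kinds of them have nonconstant
  weights. The first has weights $(1,1,1,2,2,2)$ after scaling. Its
  ratio is $1/7$, while proper subsets give at least $5/31$. The
  second is $\pc{J^*}$. The lightest $t$-element subset of $J^*$ gives
  the ratio $1$ for $t=1$, $2/3$ for $t=2$, and $((t-2)y+2)/(2^t-1)$
  for $3\le t\le k+2$. The last sequence decreases to $f<2/3$. Hence
  $D_p$ is balanced, and its ratio is the sum of the ratios of its
  factors.

  For a core point this sum is $r_c(H_p)+\rho(p)$, and the claim
  follows from the definition of $\rho$ and Lemma \ref{lemma:H}. For a
  point of level $l$ we have $r_c(H_p)=14\cdot2^{l-1}\omega$. By
  (\ref{eq:pair}), its suppliers add $(2^{l-1}+2^l+2^{l+1})\omega$ if
  $l<L$, and $3\cdot2^L\omega+f+(2^{L-1}\omega-f)$ if $l=L$. Both
  amounts equal $7\cdot2^{l-1}\omega$, so the total is $c(p)$. \qed
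\end{proof}

\begin{lemma}
  \label{lemma:connected}
  The dependency graph of $F_m^\pm$ is strongly connected.
\end{lemma}
\begin{proof}
  By (\ref{eq:product}), there are arcs from each point to all points
  of its suppliers. So each level of the ladder is strongly connected,
  and each level below $L$ has an arc to the next one. The level $L$
  has an arc to the point $1\in J^*$. Every core point has a supplier
  in the ladder, since $\rho(p)>0$. Thus the point $1$ is reachable
  from everywhere.

  The sets $C\cup P_1$ and $K+z_1$ are minimal non-members of $H_1$.
  So there are arcs from $1$ to all other core points, and the level
  $L$ is reachable from $1$. By the choice of $\omega$, one of the
  integers $\rho(p)/\omega$ and $2^{L-1}-f/\omega$ is odd. Hence a core
  point or a point of level $L$ has an arc to the level $0$, from
  which the whole ladder is reachable. \qed
\end{proof}

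\section{Bounds Attained}
\label{sec:bounds}
It remains to apply the two conditions of Section \ref{sec:checking}
to these families.

\begin{theorem}
  \label{thm:lower}
  For every sufficiently large even $m$, the families $F_m^+$ and
  $F_m^-$ have a domain $S$ of $n=m+O(\log m)$ points, have at most
  $n^3$ members, and satisfy the following.
  \begin{enumerate}
  \item $F_m^+$ is an FC-family. Its certificate is unique up to
    scaling, and every integer certificate has a value that is at
    least $2^{m^2}$.
  \item $F_m^-$ is not an FC-family. However, in every union-closed
    $F\supseteq F_m^-$ some point of $S$ lies in at least
    $(\frac12-2^{-m^2})|F|$ members. Every witness for $F_m^-$ has at
    least $2^{m^2}$ members, and hence at least $m^2$ points.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For $F_m^+$ we have $\tau=0$. By Lemma \ref{lemma:tight}, Lemma
  \ref{lemma:sufficient} applies to $c$ with $\delta=0$. So $c$ is a
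  certificate and $F_m^+$ is an FC-family. By Lemmas \ref{lemma:rigid}
  and \ref{lemma:connected}, every certificate $w$ is a multiple of
  $c$, and $c(1)=1$ gives $w=w(1)\,c$. If $w$ is an integer
  certificate, then $w(m)-w(1)=w(1)\,d_m$ is a nonzero integer. By
  Lemma \ref{lemma:chain}, $w(1)\ge2^{m^2}$.

  For $F_m^-$ we have $\tau<0$. Put $\delta=(m+1)|\tau|/b$. By Lemma
  \ref{lemma:tight}, the difference $c(p)-r_c(D_p)$ is $\delta>0$ on
  $M$ and $0$ elsewhere. By Lemmas \ref{lemma:rigid} and
  \ref{lemma:connected} there is no certificate, so by Theorem
  \ref{thm:upper} the family is not an FC-family.

  Let $F\supseteq F_m^-$ be union-closed. Since $n(m+1)\le b$, we have
  $n\delta\le2^{-m^2}$. Lemma \ref{lemma:sufficient} and Proposition
  \ref{prop:hypercubes} give $\bar c(F)\ge-2^{-m^2}|F|$. As
  $c(S)\ge1$, some $p\in S$ has $v_p(F)\ge-2^{-m^2}|F|$, which implies
  the bound on its frequency. If $F$ is a witness, then also
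  $v_p(F)\le-1$, and so $|F|\ge2^{m^2}$. \qed
\end{proof}

\begin{theorem}
  \label{thm:main}
  Consider all families whose domain is nonempty and has at most $n$
  points. Let $W(n)$ be the least number such that each FC-family
  among them has an integer certificate with values at most $W(n)$.
  Let $U(n)$ be the least number such that each of the others has a
  witness on at most $U(n)$ points. Then, as $n\to\infty$,
  \begin{align*}
    n^2-O(n\log n)&\le\log W(n)\le(n-1)^2,\\
    n^2-O(n\log n)&\le U(n)\le(n+1)^2 .
  \end{align*}
\end{theorem}
\begin{proof}
  The upper bounds follow from Theorem \ref{thm:upper} and Proposition
  \ref{prop:hypercubes}. For the lower bounds, take the largest even
  $m$ for which $F_m^\pm$ has at most $n$ points. Then $m=n-O(\log
  n)$, and Theorem \ref{thm:lower} applies. \qed
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusions}
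We have determined the leading term of the worst-case cost of both
alternatives in Poonen's theorem. A certificate takes $(1+o(1))n^2$
bits per weight, and a witness takes $(1+o(1))n^2$ points. In
particular, no fixed word length lets a checker such as that of
\cite{mzv} handle all FC-families. On the other hand, $n^2+O(n)$ bits
are enough for a well-chosen certificate and for the shares of all
extensions. A numerical test with tolerance $2^{-o(n^2)}$ is not sound
in general, since the family $F_m^-$ satisfies Poonen's inequalities
up to a smaller error. These results concern the method of weights,
and they do not bear on the truth of Frankl's conjecture.

Our families are not uniform, and one of their members contains almost
all points. The construction also uses members that contain other
members, which is impossible when all sets have the same size. We
leave open how large certificates must be for the uniform families
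studied in \cite{mzv,morris,pulaj-wood}, especially when the size of
the sets is fixed. It also remains to decide whether the error term
$O(n\log n)$ in Theorem \ref{thm:main} can be reduced to $O(n)$.

\end{document}
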